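# Adapting to Almost All Environments with Eventually Bounded Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the synthesis of controllers for environments that act arbitrarily for an unknown finite time and then follow an unknown transducer with $k$ states. Raju, Ehlers and Topcu proposed this model and left its analysis open. For parity games and $k$ in unary, we show that deciding whether one controller wins against all such environments is co-NP-complete.

Our main result concerns almost all transducers, counted uniformly as $k$ grows and the game stays fixed. Every parity game is of one of two kinds. Either every controller fails on a constant fraction of the transducers, or a single controller, which does not know $k$, fails on only a polynomially small fraction. We give an exact criterion that separates the two cases. It compares the entropy of the winning cycles with that of the environment's alphabet, and it can be checked in polynomial time. The criterion admits specifications that are unrealizable both against one-state environments and against environments that flip coins. For mean-payoff games, the same method gives a formula for the supremum of the payoffs that can be secured against almost all transducers.

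## 1 Introduction

In reactive synthesis, a controller is computed from a specification that it must satisfy whatever its environment does. Many natural tasks have no such controller, because some environment can obstruct them forever.

Consider a robot that shares four lanes with a human. In every round, the human enters a lane and the robot answers with one of two signals. The robot needs the human to stay in $g$ designated lanes from some point on, where $1\le g\le 3$. It does not know how the human reacts to signals. This specification is unrealizable. Modeling the human by coin flips does not help, as the robot then loses with probability one.

Kupferman, Lustig, Vardi and Yannakakis [12] suggested restricting the environment to transducers with $k$ states, so that a controller can profit from its observations. Their algorithm is doubly exponential in $k$. Raju, Ehlers and Topcu [14] proved the problem PSPACE-hard. They also identified a co-NP-complete sufficient condition, *$k$-transducer liveness*, under which experiments do no harm. In line with work on temporary violations of assumptions [8], they closed by proposing to study environments that follow a transducer only *eventually*, from a moment that the controller cannot observe.

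A bound on the number of states does not rescue our robot. A human with one state can remain in a wrong lane, and every bound includes this human. We may ask, however, how common such obstructive environments are. This leads to the question of this paper: when can one controller adapt to *almost all* environments with $k$ states, and how hard is it to find out?

We answer this question for all parity games in the eventual model of [14].

1. **All transducers.** A controller adapts to a set of transducers exactly if it can be confined to a subgame that is live for each of them. A form of liveness is thus necessary as well as sufficient. Adapting to all $k$-transducers is co-NP-complete for $k$ in unary (Theorems 1 and 2).
2. **Almost all transducers.** The fraction on which the best controller fails is either bounded away from zero or at most $k^{-\Omega(1)}$. The second case holds exactly if the controller can stay in a subgame with two properties. Every cycle that leaves it no choice is winning, and in every bottom component the winning cycles have entropy at least $\log|\Sigma|$, where $\Sigma$ is the environment's alphabet. Deciding this is P-complete (Theorems 7 and 8).
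3. **Payoffs.** In mean-payoff games, the supremum of the payoffs that can be secured against almost all transducers is given by a spectral formula (Theorem 10).

The criterion also applies to the original model of [12], in which the transducer runs from the start. There it is always sufficient, and it is exact for strongly connected games with at least two controller actions (Corollary 9).

In the example, the robot fails on a fraction $k^{-1+o(1)}$ of the humans for $g=3$. The case $g=2$ lies on the threshold, and the fraction is still polynomially small. For $g=1$ it stays bounded away from zero. Even then, the robot can keep almost every human in the designated lane for $81\%$ of the time, although not for $82\%$.

The threshold has a simple origin. A given word of $\ell$ rounds labels about $|\Sigma|^{-\ell}$ rooted loops of a random transducer on average, whatever its size. Winning loops therefore become plentiful once there are about $|\Sigma|^\ell$ winning words. The difficulty is to reach such a loop from *every* situation without leaving the safe subgame. The product of the game with the transducer does not have independent edges, since all copies of a transducer state share its label and transitions. We handle this by exploring each state at most once and by conditioning on many disjoint loops at the same time.

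The study of almost all automata goes back at least to Trakhtenbrot and Barzdin [15], and Freund et al. [9] showed that typical automata can be learned efficiently. Grusho [10] and Cai and Devroye [6] described the graph of a random automaton. Our loop count follows the use of the Chen–Stein method in [6]. Limit laws for temporal logics on random transition systems [13] concern model checking and involve no controller. Closest to our question are two works on synthesis. Dimitrova, Finkbeiner and Torfah [7] ask for correctness on a prescribed portion of the input lassos of a given size, and such inputs do not react to the controller. Asta and Avni [3] optimize against a distribution on an explicit list of opponents by integer programming. Finally, the idea of steering a randomly labeled machine toward a desired output is familiar from trellis source coding [16].

Section 2 fixes the model. Section 3 treats the problem for all transducers. Section 4 contains the probabilistic analysis. Section 5 derives the threshold and the algorithm, Section 6 treats payoffs, and Section 7 concludes.

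## 2 Preliminaries

Let $\Sigma$ and $\Gamma$ be the finite action sets of the environment and the controller. We write $s=|\Sigma|$ and $d=|\Gamma|$.

**Definition 1 (Game).** A game $G$ has disjoint finite vertex sets $V_1$ and $V_2$, an initial vertex $\iota\in V_1$, and transition functions $E_1:V_1\times\Sigma\to V_2$ and $E_2:V_2\times\Gamma\to V_1$. A *round* is a triple $(v,a,b)\in V_1\times\Sigma\times\Gamma$, viewed as an edge from $v$ to $v\cdot ab=E_2(E_1(v,a),b)$. A *play* is an infinite walk of rounds from $\iota$. We consider two winning conditions for the controller.

- A *parity game* has a coloring $F:V_1\cup V_2\to\mathbb N$. The round $(v,a,b)$ has color $\max\{F(v),F(E_1(v,a))\}$. An infinite walk is winning if the largest color that occurs infinitely often is even.
- A *mean-payoff game* has an integer weight $w(e)$ for each round $e$ and a real threshold $\tau$. An infinite walk is winning if the limit inferior of its average weights is at least $\tau$.

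We write $n=|V_1|$. The *word* of a walk is its sequence of action pairs. A walk is determined by its first vertex and its word. A *cycle* is a nonempty closed walk, not necessarily simple, and it is winning if its infinite repetition is. A *component* is a strongly connected component, and it is *bottom* if no edge leaves it.

Both winning conditions ignore finite prefixes. Moreover, a vertex of a finite graph has a winning infinite walk if and only if it can reach a winning cycle.

A *controller* is a function from histories $a_0b_0\dots a_i$ to $\Gamma$. It need not have finite memory.

**Definition 2 (Transducer).** A *$k$-transducer* $T$ has the state set $M=\{1,\dots,k\}$, a labeling $L:M\to\Sigma$ and a transition function $\eta:M\times\Gamma\to M$. In a *random* $k$-transducer, all values $L(m)$ and $\eta(m,b)$ are independent and uniform.

**Definition 3 (Adaptation).** A play with word $a_0b_0a_1b_1\dots$ *eventually follows* $T$ if there are a time $t$ and states $m_t,m_{t+1},\dots$ such that $a_i=L(m_i)$ and $m_{i+1}=\eta(m_i,b_i)$ for all $i\ge t$. A controller *adapts to* $T$ if every play that agrees with the controller and eventually follows $T$ is winning.

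The prefix, the time $t$ and the state $m_t$ are all adversarial. For a random $k$-transducer $T$, let
$$\operatorname{loss}_k(G)=\min_{\sigma}\ \Pr[\text{the controller }\sigma\text{ does not adapt to }T].$$

**Problem Statement 1.** Given $G$ and $k$ in unary, is $\operatorname{loss}_k(G)=0$?

**Problem Statement 2.** Given $G$, does $\operatorname{loss}_k(G)$ tend to $0$ as $k\to\infty$?

## 3 Games against all eventually bounded adversaries

For $U\subseteq V_1$, let $G[U]$ be the multigraph of all rounds between vertices of $U$, and let $\Gamma_U(v,a)=\{b: v\cdot ab\in U\}$. We call $U$ *closed* if $\Gamma_U(v,a)\neq\emptyset$ for all $v\in U$ and $a\in\Sigma$. Every $S\subseteq V_1$ has a largest closed subset $\operatorname{core}(S)$. It is found in polynomial time by repeatedly deleting vertices that violate the condition.

**Definition 4 (Liveness in a closed set).** Let $U$ be closed. The product $U\otimes T$ has the *positions* $(v,m)\in U\times M$. For each $b\in\Gamma_U(v,L(m))$, it has an edge from $(v,m)$ to $(v\cdot L(m)b,\ \eta(m,b))$, which inherits the color or weight of the round $(v,L(m),b)$. The transducer $T$ is *live in $U$* if every position can reach a winning cycle.

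This is the product test of [14, Theorem 2], applied to a subgame and to all of its positions.

**Theorem 1.** *Let $\mathcal T$ be a nonempty set of transducers, possibly of different sizes. Some controller adapts to all members of $\mathcal T$ if and only if there is a closed set $U\ni\iota$ in which all of them are live.*

*Proof.* ($\Rightarrow$) Let $\sigma$ be such a controller. Let $U$ consist of the vertices of $V_1$ that are reached by finite histories agreeing with $\sigma$. This set is closed and contains $\iota$.

Take $T\in\mathcal T$ and a position $(v,m)$. The environment can lead $\sigma$ to $v$ and then follow $T$ from $m$. The resulting play is winning and stays in $U$. Its suffix gives a winning walk from $(v,m)$ in $U\otimes T$.

($\Leftarrow$) Choose a sequence $T_1,T_2,\dots$ over $\mathcal T$ in which every member occurs infinitely often. The controller works in phases and never leaves $U$.

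Phase $j$ starts one simulation of $T_j$ from each of its states. The simulations receive the controller's actions, and a simulation is discarded when its output differs from the environment's action. The controller selects a surviving simulation. From the position of that simulation in $U\otimes T_j$, it follows a path to a winning cycle and then repeats the cycle. If the selected simulation is discarded, the controller finishes the round with any action that stays in $U$ and selects again. The phase ends when no simulation is left.

Suppose that a play follows $T\in\mathcal T$ from time $t$. If there were infinitely many phases, one for $T$ would begin after $t$. Its simulation from the true state would never be discarded, a contradiction. Hence there is a last phase, and in it a last selected simulation. The play therefore ends by repeating a winning cycle. ∎

The controller is the enumeration strategy of [14, Theorem 3], changed so that rejected transducers are tried again. If $\mathcal T$ is the set of all $k$-transducers, a cyclic enumeration needs only space polynomial in $|G|$ and $k$. Theorem 1 also gives
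$$\operatorname{loss}_k(G)=\min_{U\ni\iota\text{ closed}}\Pr[T\text{ is not live in }U].\tag{1}$$

**Theorem 2.** *For parity games, Problem 1 is co-NP-complete. Hardness holds for Büchi games.*

*Proof.* For a closed set $U$ and a transducer $T$, let $\operatorname{prune}(U,T)$ be the core of the set of those $v\in U$ for which every position $(v,m)$ can reach a winning cycle of $U\otimes T$. This set is computable in polynomial time.

A certificate for a negative answer is a list of at most $n$ transducers with $k$ states such that pruning $V_1$ by them in turn removes $\iota$. If $U'\subseteq U$ is closed, then $U'\otimes T$ is a subgraph of $U\otimes T$. So a closed set in which all $k$-transducers are live survives every pruning, and certificates are sound by Theorem 1. Conversely, suppose that the answer is negative. As long as the current set contains $\iota$, some $k$-transducer is not live in it and removes a vertex. Hence a certificate exists.

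For hardness, let $\psi$ be a CNF formula in $k$ variables. The controller has one action, and the environment has the actions $\top_i$ and $\bot_i$ for $1\le i\le k$. The game runs through the clauses cyclically forever. For each clause, the environment must assign the variables $1,\dots,k$ in order, and the game records whether the clause is satisfied. A wrong index or an unsatisfied clause leads to a sink of color $2$. All other vertices have color $1$.

A satisfying assignment yields a cyclic $k$-transducer that avoids the sink. Conversely, suppose that a play avoids the sink and eventually follows a $k$-transducer. Its actions are ultimately periodic with a period of at most $k$, and the indices force this period to be $k$. Thus one assignment is eventually repeated, and it satisfies every clause. Hence $\operatorname{loss}_k(G)=0$ if and only if $\psi$ is unsatisfiable. ∎

The hardness proof closes the clause gadget of [14, Theorem 4] into a loop.

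## 4 Liveness for random transducers

In this section, we fix a parity or mean-payoff game $G$ and a nonempty closed set $U$. The transducer $T$ is random and $k$ is large. Constants, including those in $O(\cdot)$, depend only on $G$.

**Definition 5 (Free and forced).** A pair $(v,a)\in U\times\Sigma$ is *free* if $|\Gamma_U(v,a)|\ge2$. A position $(v,m)$ is free if $(v,L(m))$ is. A cycle of $G[U]$ is *forced* if none of its rounds begins with a free pair.

### 4.1 Short loops

A *loop* of length $\ell$ is a sequence $(m_i,a_i,b_i)_{i\in\mathbb Z_\ell}$ with distinct states $m_i$, taken up to rotation. It is *present* in $T$ if $L(m_i)=a_i$ and $\eta(m_i,b_i)=m_{i+1}$ for all $i$. This has probability $(sk)^{-\ell}$.

Let $W$ be a set of nonempty words over $\Sigma\times\Gamma$ that is closed under rotation. A *$W$-loop* is a loop that spells a word of $W$. For $D,\Phi\ge1$, we call $W$ *$(D,\Phi)$-bounded* if its words have length at most $D$ and, for every $j$, have at most $\Phi s^j$ distinct factors of length $j$ in total.

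Let $N$ be the number of present $W$-loops and let $\mu(W)$ be its mean. Then
$$\mu(W)=\sum_{u\in W}\frac{k(k-1)\cdots(k-|u|+1)}{|u|\,(sk)^{|u|}}.$$
For a $(D,\Phi)$-bounded set with $D\le\sqrt k$, it follows that
$$\frac12\sum_{u\in W}\frac{s^{-|u|}}{|u|}\ \le\ \mu(W)\ \le\ D\Phi.\tag{2}$$

**Lemma 3.** *Let $W$ be $(D,\Phi)$-bounded with $D\le\sqrt k$, and let $\varepsilon=3sD^4\Phi^2/k$. The total variation distance between $N$ and a Poisson variable of mean $\mu(W)$ is at most $\varepsilon$. The probability that two present $W$-loops share a state is also at most $\varepsilon$.*

*Proof.* We may assume $\varepsilon<1$. Write $\mu=\mu(W)$. We use the Chen–Stein bound [2, Theorem 1]. Suppose that each of finitely many events $\alpha$ has a neighborhood that contains $\alpha$, and that $\alpha$ is independent of the family of events outside it. Then the number of events that occur is within total variation distance $b_1+b_2$ of the Poisson variable with the same mean. Here $b_1$ sums $\Pr[\alpha]\Pr[\alpha']$ over ordered pairs of neighbors, and $b_2$ sums $\Pr[\alpha\wedge\alpha']$ over ordered pairs of distinct neighbors.

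We let two loops be neighbors if they share a state. By symmetry, the probabilities of the $W$-loops through a given state sum to at most $D\mu/k$. Hence $b_1\le D^2\mu^2/k$.

To bound $b_2$, condition on the presence of a loop $\alpha$. Let $\alpha'\neq\alpha$ be a neighbor that can be present together with it, and cut $\alpha'$ at all states of $\alpha$. Each piece is either a transition of $\alpha$ or an *ear*, that is, a path that uses no transition of $\alpha$ and has no inner state on $\alpha$. There is at least one ear, and the ears determine $\alpha'$.

An ear of length $j$ has at most $D^2$ choices of ends, $k^{j-1}$ choices of inner states and $\Phi s^j$ choices of word. It prescribes $j$ new transitions and $j-1$ new labels. The conditional probabilities of all ears thus sum to at most
$$y=\sum_{j=1}^{D}D^2k^{j-1}\Phi s^j\cdot k^{-j}s^{-(j-1)}\le \frac{sD^3\Phi}{k}\le\frac13 .$$
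Different ears of $\alpha'$ prescribe different entries of $T$. So $b_2\le\mu\sum_{i\ge1}y^i\le2\mu y$, and (2) gives $b_1+b_2\le\varepsilon$. The probability in the second statement is at most $b_2$. ∎

### 4.2 Exploring the product

Let $x=(v_0,m_0)$ be a position, let $K$ be the component of $G[U]$ that contains $v_0$, and let $Z\subseteq M\setminus\{m_0\}$ be a set of *blocked* states. Put
$$p=(2sd)^{-n},\qquad \gamma=\frac{p}{16n},\qquad t_1=\Big\lfloor\frac{\gamma k}{8}\Big\rfloor,\qquad c_1=\frac{\gamma^2}{9}.$$

The *exploration from $x$* keeps a stack and has two operations.

- A *visit* of $(v,m)$ marks $m$, reads $a=L(m)$, and pushes the triples $(m,b,v\cdot ab)$ for $b\in\Gamma_U(v,a)$ in uniformly random order. The *kind* of the visit is $(v,a)$.
- A *step* pops a triple $(m,b,v')$ and reads $m'=\eta(m,b)$. We call $v'$ its *target*. If $m'$ is marked or blocked, the step is a *collision*. Otherwise it visits $(v',m')$.

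The exploration visits $x$ and then makes steps. It halts when the stack is empty (it *dies*), when it pushes a triple whose vertex is outside $K$ (it *escapes*), or after $t_1$ steps. It is *complete* if it makes $t_1$ steps and these contain at least $c_1k$ visits of every kind in $K\times\Sigma$.

The visited positions are distinct and reachable from $x$. No entry of $T$ is read twice, and no label or outgoing transition of a blocked state is read. Hence each value is uniform given the past, even if we condition on the labels and outgoing transitions of the states in $Z$.

**Lemma 4.** *Let $|Z|\le k^{1/8}$. Under any conditioning on the labels and outgoing transitions of $Z$, the probability that $x$ is free and its exploration neither escapes nor is complete is*
$$O\big((|Z|+\log k)^2\log^2k\,/\,k^2\big).$$

*Proof.* Condition also on a label $L(m_0)$ that makes $x$ free. Given the past, step $i\le t_1$ is a collision with probability at most $(|Z|+i)/k\le\gamma/e^2$. For $t\le t_1$, the first $t$ steps therefore contain $\gamma t$ or more collisions with probability at most
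$$\binom{t}{\lceil\gamma t\rceil}\Big(\frac{\gamma}{e^2}\Big)^{\lceil\gamma t\rceil}\le e^{-\gamma t}.\tag{3}$$

**Claim.** Let $(v,a)\in K\times\Sigma$ and $2n\le t\le t_1$. The probability that the exploration makes at least $t$ steps, and that the first $t$ contain fewer than $\gamma t$ visits of kind $(v,a)$, is at most $e^{-\gamma t}$.

**Proof of the claim.** Divide the steps into blocks of $n$. Call a block successful if it contains a visit of kind $(v,a)$ or the exploration has halted by its end.

If the exploration is running when a block begins, the top triple has a vertex in $K$. Fix a path of fewer than $n$ rounds from there to $v$. A step avoids a collision, reads a prescribed label and leaves a prescribed allowed action on top with probability at least $1/(2sd)$. So each block succeeds with probability at least $p$, given the past.

If $t$ steps are made, every success among the first $\lfloor(t-1)/n\rfloor\ge t/(2n)$ blocks comes from a visit of kind $(v,a)$. The number of successes in these blocks dominates a binomial variable of mean at least $8\gamma t$. By Chernoff's bound, this variable falls below half its mean with probability at most $e^{-\gamma t}$. This proves the claim.

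After the visit of $x$, the stack has at least two entries. A collision shortens it by one. No other step shortens it, and a step with a visit of the free kind $(v_0,L(m_0))$ lengthens it. So at death, the number of collisions exceeds the number of such steps by at least two.

Let $t_0=\lceil(3/\gamma)\ln k\rceil$. Death within $t_0$ steps needs two collisions, which has probability at most $t_0^2(|Z|+t_0)^2/k^2$. By (3) and the claim, death at a given step $t>t_0$ has probability at most $2e^{-\gamma t}\le 2k^{-3}$. Finally, $\gamma t_1\ge c_1k$. By the claim, the exploration makes $t_1$ steps without being complete with probability at most $ns\,e^{-\gamma t_1}$. Adding these bounds proves the lemma. ∎

### 4.3 When random transducers are live

**Theorem 5.** *Suppose that every forced cycle of $G[U]$ is winning. For each bottom component $B$ of $G[U]$ that has a free pair, choose a vertex $v_B\in B$ and some winning cycles of $G[B]$ that start at $v_B$. Let $W_B$ consist of all rotations of their words. These sets may depend on $k$. If each $W_B$ is $(D_B,\Phi_B)$-bounded with $D_B\le k^{1/10}$, then for a constant $c>0$,*
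$$\Pr[T\text{ is not live in }U]=O\Big(\frac{\log^4k}{k}+\sum_B\Big(e^{-c\mu(W_B)}+\frac{D_B^4\Phi_B^2}{k}\Big)\Big).$$

*Proof.* Call a position *bad* if it is free and cannot reach a winning cycle. We show that a given position is unlikely to be bad, and that a failure of liveness almost always creates many bad positions.

**Claim 1.** Let $B$ be a bottom component with a free pair. Each position $x=(v_0,m_0)$ with $v_0\in B$ is bad with probability $O(e^{-c\mu(W_B)}+D_B^4\Phi_B^2/k)$.

**Claim 2.** Except with probability $O(\log^4k/k)$, either $T$ is live in $U$, or some bottom component $B$ with a free pair has at least $c_1k$ bad positions in $B\times M$.

The theorem follows from the claims by Markov's inequality, as there are at most $nk$ positions.

**Proof of Claim 1.** We write $W,D,\Phi$ for $W_B,D_B,\Phi_B$ and $\mu$ for $\mu(W_B)$. Define $\theta$ by $1-2\theta=e^{-c_1/3}$, and let
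$$r=\Big\lfloor\min\Big\{\theta\mu,\ \frac{3\ln k}{2c_1}\Big\}\Big\rfloor .$$
If $r=0$, then $\mu$ is bounded by a constant and there is nothing to prove.

Fix $r$ pairwise disjoint $W$-loops that avoid $m_0$, and condition on their presence. Each has a state, its *root*, from which it spells the word of a winning cycle at $v_B$. If $m$ is a root, then $(v_B,m)$ lies on a winning cycle of $U\otimes T$.

Explore from $x$, blocking the at most $rD\le k^{1/8}$ states of these loops. The exploration cannot escape, since $B$ is bottom. By Lemma 4, the probability that $x$ is free and the exploration is incomplete is $O(k^{-3/2})$.

A complete exploration has at least $c_1k$ steps with target $v_B$. Each such step reads a root with probability $r/k$, given the past, and if one does, then $x$ is not bad. The conditional probability that $x$ is bad is thus at most
$$(1-r/k)^{c_1k}+O(k^{-3/2})=O(e^{-c_1r}).$$

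We now remove the conditioning. Let $Y$ count the ordered $r$-tuples of pairwise disjoint present $W$-loops that avoid $m_0$. Disjoint loops are independent, so summing over all tuples gives
$$\mathbb E\big[Y\cdot\mathbf 1_{x\text{ bad}}\big]=O(\mu^re^{-c_1r}).$$
Let $\mathcal E$ be the event that the present $W$-loops are pairwise disjoint and that $N\ge(1-\theta)\mu$. On $\mathcal E$, at most one of them contains $m_0$, and hence
$$Y\ge(N-r)^r\ge\big((1-2\theta)\mu\big)^r=\mu^re^{-c_1r/3}.$$
It follows that
$$\Pr[x\text{ bad and }\mathcal E]=O(e^{-2c_1r/3})=O\big(e^{-2c_1\theta\mu/3}+1/k\big).$$
By Lemma 3 and the Chernoff bound for Poisson variables, $\mathcal E$ fails with probability at most $e^{-\theta^2\mu/2}+6sD^4\Phi^2/k$. This proves Claim 1.

**Proof of Claim 2.** Explore from every position with $Z=\emptyset$. By Lemma 4 and a union bound, except with probability $O(\log^4k/k)$, the exploration from every free position escapes or is complete. Assume this, and assume that $T$ is not live in $U$.

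Then $U\otimes T$ has a bottom component $X$ without a winning cycle. Since $U$ is closed, $X$ contains a cycle. This cycle is losing, so it does not project to a forced cycle. Hence $X$ contains a free position $x=(v_0,m_0)$.

All positions of $X$ have their vertex in the component $K$ of $v_0$. So the exploration from $x$ does not escape, and it is complete. It has made a visit of every kind in $K\times\Sigma$ without pushing a vertex outside $K$. Thus $K$ is a bottom component. Its visits of kind $(v_0,L(m_0))$ give at least $c_1k$ free positions in $X$, and all of them are bad. ∎

We call a bottom component $B$ *abundant* if there are $v\in B$ and $\lambda>1$ such that, for all large $D$,
$$\sum_{C}s^{-|C|}\ge\lambda^D,$$
where $C$ ranges over the winning cycles of $G[B]$ that start at $v$ and have length at most $D$.

For an abundant component, take all these cycles for $D_B=\lceil3\ln\ln k/\ln\lambda\rceil$. The set $W_B$ is $(D_B,d^{D_B})$-bounded, and (2) gives $\mu(W_B)\ge\lambda^{D_B}/(2D_B)\ge\ln^2k$. Therefore
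$$\text{an abundant component contributes }(\log k)^{O(1)}/k\text{ to the bound of Theorem 5.}\tag{4}$$

### 4.4 When random transducers are not live

We call a bottom component $B$ *scarce* if there are a set $H$ of words and constants $C_0$ and $0<\lambda<1$ with two properties.

- For every $j$, the set $H$ has at most $C_0(\lambda s)^j$ words of length $j$.
- Every winning cycle of $G[B]$ has a rotation all of whose nonempty prefixes have their words in $H$.

**Theorem 6.** *There is a constant $c>0$ such that the following hold for all large $k$.*

*(a) If $G[U]$ has a losing forced cycle, then $T$ is not live in $U$ with probability at least $c$.*

*(b) If a bottom component $B$ of $G[U]$ is scarce, then with probability at least $c$ the product $B\otimes T$ has no winning cycle. In that case $T$ is not live in $U$.*

*Proof.* (a) Let the cycle start at $v$ and have a word $u$ of length $\ell$. Apply Lemma 3 to the set of rotations of $u$. With probability at least $1-\exp(-s^{-\ell}/(2\ell))-O(1/k)$, some present loop spells $u$ from a state $m$. The only infinite walk from $(v,m)$ then repeats the losing cycle.

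(b) A *pattern* of size $j$ consists of distinct states $m_1,\dots,m_j$, a word $a_1b_1\dots a_jb_j\in H$, and a state $m_{j+1}\in\{m_1,\dots,m_j\}$. It is present if $L(m_i)=a_i$ and $\eta(m_i,b_i)=m_{i+1}$ for all $i\le j$. This has probability $(sk)^{-j}$, and there are at most $jk^jC_0(\lambda s)^j$ patterns of size $j$.

A winning cycle of $B\otimes T$ projects to a winning cycle of $G[B]$. Rotate it as in the definition of scarcity, and follow it until a transducer state first repeats. This gives a present pattern. So it suffices to avoid all patterns with constant probability.

We use the general Lovász Local Lemma [1, Lemma 5.1.1]. Suppose that each of finitely many events $\pi$ is independent of the family of its non-neighbors, and that numbers $z_\pi\in[0,1)$ satisfy $\Pr[\pi]\le z_\pi\prod_{\pi'\sim\pi}(1-z_{\pi'})$, with the product taken over the neighbors of $\pi$. Then with probability at least $\prod_\pi(1-z_\pi)$, no event occurs.

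Let two patterns be neighbors if they share a state. Choose $1<\kappa<1/\lambda$, and put $z_\pi=(\kappa/(sk))^j$ for patterns of size $j$. The sums
$$S_i=C_0\sum_{j\ge1}j^i(\kappa\lambda)^j\qquad(i=1,2)$$
are finite. All $z_\pi$ together sum to at most $S_1$. By symmetry, those of the patterns through a given state sum to at most $S_2/k$.

For large $k$ we have $z_\pi\le1/2$, and thus $1-z_\pi\ge e^{-2z_\pi}$. If also $k\ge2S_2/\ln\kappa$, then every pattern $\pi$ of size $j$ satisfies
$$z_\pi\prod_{\pi'\sim\pi}(1-z_{\pi'})\ \ge\ z_\pi e^{-2jS_2/k}\ \ge\ z_\pi\kappa^{-j}\ =\ \Pr[\pi].$$
Hence no pattern is present with probability at least $e^{-2S_1}$. ∎

## 5 The entropy threshold for parity games

Let $G$ be a parity game.

**Definition 6 (Growth).** Let $B\subseteq V_1$. For an even color $q$, delete from $G[B]$ all rounds of color larger than $q$. A component of the remaining graph that contains a round of color $q$ is an *even part* of $B$. The *growth* $h(B)$ is the largest spectral radius of the adjacency matrix of an even part, where parallel rounds are counted. If there is no even part, then $h(B)=0$.

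Every winning cycle of $G[B]$ lies in an even part. We use two consequences of the Perron–Frobenius theorem [4]. A strongly connected multigraph with spectral radius $\rho>0$ has $O(\rho^j)$ walks of length $j$. For each edge, it has $\Omega(\rho^\ell)$ cycles of length $\ell$ that begin with this edge, for all large multiples $\ell$ of its period. Thus $\log h(B)$ is the entropy, or exponential growth rate, of the winning cycles in $B$.

**Definition 7 (Admissible set).** A closed set $U$ is *admissible* if

- **(A1)** every forced cycle of $G[U]$ is winning, and
- **(A2)** every bottom component $B$ of $G[U]$ has $h(B)\ge|\Sigma|$.

**Theorem 7.** *Let $G$ be a parity game.*

1. *If no admissible set contains $\iota$, then $\operatorname{loss}_k(G)\ge c$ for some $c>0$ and all large $k$.*
2. *If an admissible set $U$ contains $\iota$, then there are $\delta>0$ and one computable controller, independent of $k$, that adapts to all but a fraction $O(k^{-\delta})$ of the $k$-transducers.*
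3. *If in addition $h(B)>|\Sigma|$ for every bottom component $B$ of $G[U]$ that has a free pair, then this fraction is at most $(\log k)^{O(1)}/k$.*

*Proof.* For the first statement, let $U\ni\iota$ be closed. If (A1) fails, Theorem 6(a) applies. If (A2) fails for $B$, let $H$ consist of the words of all walks in even parts of $B$. This set shows that $B$ is scarce, so Theorem 6(b) applies. There are finitely many sets $U$, and (1) gives the statement.

For the other statements, we apply Theorem 5 to $U$. Let $B$ be a bottom component with a free pair. Choose an even part of spectral radius $h(B)$ and a round $e$ of largest color in it. Let $v_B$ be the first vertex of $e$. All cycles of this part that begin with $e$ are winning.

If $h(B)>s$, these cycles show that $B$ is abundant, and (4) applies.

If $h(B)=s$, take all these cycles of length at most $D_B=\lfloor k^{1/10}\rfloor$. Every factor of a word in $W_B$ is the word of a walk in the even part, so we may take $\Phi_B=O(1)$. In the lower bound of (2), each large multiple $\ell\le D_B$ of the period contributes $\Omega(1/\ell)$. Hence $\mu(W_B)=\Omega(\log k)$, and $B$ contributes $k^{-\Omega(1)}$.

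So $T$ fails to be live in $U$ with at most the stated probabilities. Now apply Theorem 1 to the set of all transducers, of any size, that are live in $U$. This set is decidable, so the resulting controller is computable. ∎

The example of Section 1 has one vertex in $V_1$, with $s=4$ and $d=2$. Rounds in a designated lane have color $0$, and the others have color $1$. There is no forced cycle and the growth is $2g$. So $g=1,2,3$ fall under statements 1, 2 and 3, respectively.

The example also shows that statement 3 is tight up to the logarithmic factor. With probability $\Omega(1/k)$, some state outputs a wrong lane and leads back to itself under both signals. No controller adapts to such a transducer.

**Theorem 8.** *Every parity game has a largest admissible set, possibly empty, and it can be computed in polynomial time. For parity games, Problem 2 is P-complete.*

*Proof.* Start with $U=V_1$. While $U$ is not admissible, find a losing forced cycle or a bottom component $B$ with $h(B)<s$. Remove its vertices from $U$ and take the core. This stops after at most $n$ iterations with an admissible set.

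We show that an admissible set $U'\subseteq U$ loses no vertex in an iteration. Suppose that $U'$ meets a losing forced cycle of $G[U]$. For $v\in U'$, the set $\Gamma_{U'}(v,a)$ is a nonempty subset of $\Gamma_U(v,a)$. Following the cycle, we see that it lies in $U'$ and is forced there, contrary to (A1).

Suppose next that $U'$ meets a bottom component $B$ of $G[U]$ with $h(B)<s$. No edge of $G[U']$ leaves $U'\cap B$, so $G[U']$ has a bottom component $B'\subseteq B$. Every even part of $B'$ is a subgraph of an even part of $B$. Hence $h(B')<s$, contrary to (A2). Since $U'$ is closed, it also survives the passage to the core.

Each iteration takes polynomial time. For (A1), we check for each odd color $q$ whether a round of color $q$ lies on a forced cycle without larger colors. For (A2), we use that a nonnegative matrix $A$ has spectral radius below $s$ if and only if $sI-A$ has a nonnegative inverse [4, Chapter 6]. Gaussian elimination over the rationals decides this exactly.

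For hardness, take a two-player safety game, for which deciding the winner is P-complete [11]. Replace the unsafe vertices by a sink of color $1$, and give all other vertices color $2$. If the controller wins the safety game, then $\operatorname{loss}_k=0$ for all $k$. Otherwise the environment can force the sink during its arbitrary prefix, and $\operatorname{loss}_k=1$ for all $k$. ∎

We now return to the model of [12, 14], in which the environment follows $T$ from the first round, starting in state $1$.

**Corollary 9.** *In this model, the controller of Theorem 7(2) wins against all but a fraction $O(k^{-\delta})$ of the $k$-transducers. If $G[V_1]$ is strongly connected and $|\Gamma|\ge2$, then the largest fraction that one controller can beat tends to $1$ if and only if $h(V_1)\ge|\Sigma|$.*

*Proof.* A controller that adapts to $T$ wins against $T$ from the start. Under the additional assumptions, $G[V_1]$ has no forced cycle and is its own bottom component. So $V_1$ is admissible if $h(V_1)\ge s$. Otherwise it is scarce, and by Theorem 6(b) a constant fraction of the transducers admit no winning play at all. ∎

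## 6 Mean-payoff games against almost all adversaries

Fix a game with weights, and write $G_\tau$ for the mean-payoff game with threshold $\tau$. Let $U$ be closed and let $B$ be a bottom component of $G[U]$. For real $\beta$, let $A_\beta$ be the matrix on $B$ whose entry $(v,v')$ is the sum of $\exp(\beta w(e))$ over the rounds $e$ from $v$ to $v'$. Let $\rho(\beta)$ be its spectral radius, and put
$$R(B)=\inf_{\beta>0}\ \frac1\beta\,\ln\frac{\rho(\beta)}{s}.$$
This expression is known as the speed of a multitype branching random walk [5].

For nonempty $U$, let $\operatorname{val}(U)$ be the minimum of the mean weights of the forced cycles of $G[U]$ and of the numbers $R(B)$ for the bottom components $B$ that have a free pair. Let $\operatorname{val}(G)$ be the maximum of $\operatorname{val}(U)$ over all closed sets $U\ni\iota$.

**Theorem 10.** *If $\tau<\operatorname{val}(G)$, then one controller for $G_\tau$, independent of $k$, adapts to all but a fraction $(\log k)^{O(1)}/k$ of the $k$-transducers. If $\tau>\operatorname{val}(G)$, then $\operatorname{loss}_k(G_\tau)\ge c$ for some $c>0$ and all large $k$.*

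*Proof.* We prove two claims about a bottom component $B$ with a free pair.

**Claim 1.** If $\tau>R(B)$, then $B$ is scarce.

**Claim 2.** If $\tau<R(B)$, then $B$ is abundant.

If $\tau<\operatorname{val}(G)$, then Claim 2, Theorem 5 and (4) apply to a maximizing set $U$, and Theorem 1 supplies the controller. If $\tau>\operatorname{val}(G)$, then by Claim 1 every closed set $U\ni\iota$ has a losing forced cycle or a scarce bottom component. In that case, Theorem 6 and (1) apply.

**Proof of Claim 1.** Choose $\beta>0$ with $e^{-\beta\tau}\rho(\beta)<s$. Let $H$ consist of the words of the walks in $G[B]$ that have mean weight at least $\tau$. The number of these walks of length $j$ is at most
$$e^{-\beta\tau j}\,\mathbf 1^{\top}A_\beta^{\,j}\mathbf 1=O\big((e^{-\beta\tau}\rho(\beta))^j\big).$$
Given a winning cycle, rotate it to begin where the partial sums of $w-\tau$ are smallest. All partial sums of the rotated cycle are nonnegative, so its prefixes have their words in $H$. This proves Claim 1.

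**Proof of Claim 2.** Choose $y$ with $\tau<y<R(B)$, and let $\varphi(\beta)=\ln(\rho(\beta)/s)-\beta y$. This function is differentiable because $\rho(\beta)$ is a simple eigenvalue.

Every row sum of the irreducible matrix $A_0$ is at least $s$, and one is larger. So $\varphi(0)>0$. Moreover, $\varphi(\beta)\ge\beta(R(B)-y)$ for $\beta>0$. Thus $\varphi$ attains a minimum on $[0,\infty)$ at some $\beta_0$, and
$$\varphi(\beta_0)>0,\qquad\varphi'(\beta_0)\ge0,\qquad\beta_0\varphi'(\beta_0)=0.$$

Let $f$ and $\tilde f$ be positive right and left eigenvectors of $A_{\beta_0}$ with $\tilde f^\top f=1$. Consider the Markov chain on $B$ that takes a round $e$ from $v$ to $v'$ with probability
$$\frac{\exp(\beta_0w(e))\,f(v')}{\rho(\beta_0)\,f(v)}.$$
Its stationary distribution is $\tilde f(v)f(v)$, so its stationary mean weight is
$$z=\frac{\tilde f^\top A'_{\beta_0}f}{\rho(\beta_0)}=\frac{\rho'(\beta_0)}{\rho(\beta_0)}=y+\varphi'(\beta_0).$$
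In particular, $z\ge y$ and $\beta_0z=\beta_0y$.

Choose $\varepsilon>0$ such that $y-\varepsilon>\tau$ and $\xi=\varphi(\beta_0)-\beta_0\varepsilon>0$. Fix $v\in B$. For large $\ell$, the ergodic theorem shows that with probability at least $1/2$, the first $\ell$ rounds from $v$ have mean weight within $\varepsilon$ of $z$. Each such walk has probability
$$O\big(e^{\beta_0(z+\varepsilon)\ell}\rho(\beta_0)^{-\ell}\big)=O\big(s^{-\ell}e^{-\xi\ell}\big).$$
So there are $\Omega(s^\ell e^{\xi\ell})$ of them. Extend each by fewer than $n$ rounds back to $v$. For large $\ell$, this gives distinct cycles of mean weight at least $\tau$. Taking $\ell=D-n$ shows that $B$ is abundant, with any $1<\lambda<e^\xi$. ∎

In the example with $g=1$, give weight $1$ to the rounds in the designated lane and weight $0$ to the others. Then
$$\operatorname{val}(G)=\inf_{\beta>0}\frac1\beta\ln\frac{e^\beta+3}{2}\approx0.8107 .$$
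By comparison, the value is $0$ against an unrestricted human and $1/4$ against one who chooses lanes uniformly at random.

## 7 Conclusion

We analyzed synthesis for environments that eventually follow a bounded transducer. For parity games, adapting to all transducers of a given size is co-NP-complete, and adapting to almost all of them is decidable in polynomial time. Only two things obstruct the latter: a losing cycle that the controller cannot leave, and winning behavior whose entropy is below that of the environment's alphabet. A random machine is also a different opponent from a source of random actions, because its choices are made once and can be exploited repeatedly.

Several questions remain. Our probabilistic results use the uniform distribution and are asymptotic, with constants that may be large in terms of the game. The controllers search by enumeration, and we did not bound the time that they need to adapt. Theorem 10 does not decide the boundary case $\tau=\operatorname{val}(G)$. Finally, without an arbitrary prefix, a controller may take a risky action on the strength of what it has learned. For general games in that model, we have shown only that our criterion is sufficient.
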